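# A Short Proof of a Sampling Theorem for Sparse and Correlated Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Ahmed, Shamshad and Hameed on sub-Nyquist acquisition of simultaneously sparse and correlated (S&C) signals. Their proof imports the restricted isometry property (RIP) of the random demodulator, a result obtained by chaining. We replace it with a one-sided inequality, proved by counting the samples above a threshold and integrating over the threshold. Only three textbook concentration inequalities are quoted. Without noise, we obtain the full theorem for the original algorithm, at lower sampling rates. With arbitrary bounded noise, we show that the theorem is false as printed. We prove a corrected statement for the original algorithm, and the printed error bound, for all bounded noise, for a slightly modified algorithm.

## I. Introduction

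The outputs of a large sensor array are often mixtures of a few latent signals that occupy few frequencies. Ahmed, Shamshad and Hameed [1] proposed an architecture that exploits both redundancies. For $M$ signals of Nyquist rate $W$, with $R$ latent signals and $S\ge M$ active frequencies, it takes about $RS$ samples per second, up to logarithms, instead of $MW$. Reconstruction is by $\ell_1$ minimization followed by least squares. The difficult part of the analysis in [1] is delegated to the sparse recovery theorem of [2].

***Our Contributions:*** We give a proof that uses no RIP, symmetrization, Gaussian process bound or quoted recovery theorem. Its core is Lemma 1, which takes less than a page.

The statement in [1] needs a correction in the noisy case, so we cannot prove it verbatim. Theorem 1 gives the corrected forms, and Proposition 1 shows that neither of the two qualifications we attach to the original algorithm can be dropped.

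***Organization of the paper:*** Sections II–IV describe the model and the algorithms. Section V states the theorem, and Section VI credits earlier work. The proof is in Section VIII. The counterexamples, which the proof does not use, are in Section IX.

## II. Signal Model

As in [1], the ensemble is represented by a fixed matrix $H\in\mathbb C^{M\times W}$ of filtered Fourier coefficients. An S&C ensemble has rank $R$ and at most $S$ nonzero columns, but the theorem allows any $H$.

Let $H_R=U_R\Sigma_RV_R^*$ be the best rank-$R$ approximation of $H$. Let $F$ be the unitary $W\times W$ DFT matrix, with rows indexed by time. The coherence is
$$\mu_0^2=\frac WR\,\|FV_R\|_{2\to\infty}^2,$$
where $\|\cdot\|_{2\to\infty}$ is the largest Euclidean norm of a row.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. The matrix $(Z)_S$ keeps the $S$ largest entries in each row of $Z$. Logarithms are natural and $W\ge3$. The symbol $\lesssim$ hides an absolute constant.

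## III. Observations in Matrix Form

The mixer $A$ is a uniformly random $M\times M$ orthogonal matrix. Its first $M_1$ rows form $A_1$, and its last $M_2$ rows form $A_2$. The modulator $D=\operatorname{diag}(b_1,\dots,b_W)$ consists of independent uniform signs, independent of $A$.

Following [1], the rate $\Omega$ divides the rate $\Delta$, which divides $W$. The $m\times n$ matrix $P_{m,n}$ sums consecutive blocks of $n/m$ entries. Set
$$Q_1=P_{\Omega,W}DF,\qquad Q_2=P_{\Delta,W}DF,$$
so that $Q_1Q_1^*=(W/\Omega)I$ and $Q_2Q_2^*=(W/\Delta)I$. The samples are
$$Y_1=A_1HQ_1^*+E_1,\qquad Y_2=A_2HQ_2^*+E_2,\qquad \|E_1\|_F\le\delta_1,\quad\|E_2\|_F\le\delta_2 .$$
Since $P_{\Omega,\Delta}Q_2=Q_1$, they determine the column measurements
$$Y_c=A^*\begin{bmatrix}Y_1\\ Y_2P_{\Omega,\Delta}^*\end{bmatrix}=HQ_1^*+E_c,\qquad \|E_c\|_F\le\delta_1+\sqrt{\Delta/\Omega}\,\delta_2. \tag{1}$$
Let $L_R$ hold the top $R$ left singular vectors of $Y_c$, with ties broken by a fixed rule. Put $Y_{c,R}=L_RL_R^*Y_c$.

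## IV. Signal Reconstruction Algorithm

The *original algorithm* of [1] computes
$$Y_r\in\operatorname*{argmin}_Z\ \|Z\|_1\quad\text{subject to}\quad\|Y_2-ZQ_2^*\|_F\le\delta_2 . \tag{2}$$
It returns $\hat H=L_R(A_2L_R)^\dagger Y_r$. This matrix minimizes $\|Y_r-A_2X\|_F$ over all $X$ with columns in the range of $L_R$.

The *guarded algorithm* uses the same samples and makes one change in each step. Put $\kappa=540\log^2W/\sqrt\Delta$. For each row $y_i^*$ of $Y_2$, the corresponding row $\hat z_i^*$ of $Y_r$ is given by
$$\hat z_i\in\operatorname*{argmin}_z\ \kappa\|z\|_1+8\|y_i-Q_2z\|_2 . \tag{3}$$
The output $\tilde H$ minimizes $\|Y_r-A_2X\|_F$ over all $X=Y_{c,R}Z$ with $\|Z\|\le2$. Both steps are convex programs.

## V. Sampling Theorem

Define
$$\mathcal E=\sqrt{\frac W\Omega}\,\|H-H_R\|_F+\delta_1+\sqrt{\frac\Delta\Omega}\,\delta_2+\frac{\|A_2H-(A_2H)_S\|_1}{\sqrt{M_2S}} .$$
Theorem 1 of [1] asserts that
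$$\|\hat H-H\|_F\le c\sqrt{M/M_2}\;\mathcal E \tag{4}$$
with probability $1-O(W^{-\beta})$, provided that
$$\Delta\ge C_\beta S\log^6W,\quad \Omega\ge C_\beta\mu_0^2R\log^2W,\quad M_2\ge C(R+\beta\log W),\quad M\ge C(M_2+\beta\log W). \tag{5}$$

**Theorem 1.** *There are absolute constants $c,C$ with the following property. Fix $\beta\ge1$, and suppose that*
$$\Delta\ge CS\log^4W,\qquad \Omega\ge C\beta\mu_0^2R\log W,\qquad M_2\ge C(R+\beta\log W).$$
*Then the following hold with probability $1-O(W^{-\beta})$.*

*(a) Suppose that either* (i) *$Y_c$ is independent of $A$, or* (ii) *$\sigma_R(H)>24\sqrt{M/M_2}\,\mathcal E$. Then the original algorithm obeys*
$$\|\hat H-H\|_F\le c\sqrt{M/M_2}\,\big(\mathcal E+\delta_2\log^2W\big).$$

*(b) For all noise within the bounds $\delta_1,\delta_2$, even noise that depends on $A$ and $D$, the guarded algorithm obeys*
$$\|\tilde H-H\|_F\le c\sqrt{M/M_2}\;\mathcal E .$$

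*Proof:* See Section VIII.

### A. Discussion on Theorem 1

The rate conditions are weaker than (5). Part (b) is exactly the bound (4), with no further hypothesis.

Condition (i) holds for every $H$ when there is no noise. It also holds when independent noise enters before the mixer. The proof in [1] uses such a condition tacitly, since it treats $L_R$ as independent of $A$. Condition (ii) allows arbitrary noise, as long as the error bound is small compared with the weakest latent signal.

The term $\delta_2\log^2W$ arises because the rows in (2) share one noise budget, whereas the recovery theorem quoted in [1] concerns a single vector. This term is at most $\mathcal E$ if $\delta_2=0$ or $\Delta\ge\Omega\log^4W$, and then (a) is exactly (4). For an S&C ensemble, the smallest rates in (5) satisfy $\Delta\ge\Omega\log^4W$. Indeed, $V_R$ then has at most $S$ nonzero rows, so $\mu_0^2R\le S$.

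In particular, both algorithms recover an S&C ensemble exactly from noiseless samples.

### B. The need for a correction

**Proposition 1.** *Whatever the constants in (4) and (5), there are instances satisfying (5), with $W\to\infty$, in which (4) fails with probability tending to one. This can happen*

*(a) with $\delta_2=0$ and a deterministic $E_1$;*

*(b) with both* (i) *and* (ii) *satisfied.*

So Theorem 1(a) needs some hypothesis on the noise, and it needs some additional term in $\delta_2$. We do not claim that the factor $\log^2W$ is sharp.

## VI. Related Work

The proof in [1] quotes an earlier embedding lemma for $Q_1V_R$ and the recovery theorem of Tropp et al. [2] for $Q_2$. The latter combines symmetrization, the chaining estimate of Rudelson and Vershynin [3], a tail bound for vector-valued sums, and the passage from RIP to stable recovery. Zhang et al. [4] lowered the RIP rate to $S\log^2S\log^2W$, so our exponent 4 is not new.

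The closest elementary argument is that of Haviv and Regev [5] for subsampled unitary matrices, which follows ideas of Bourgain. Burstein, Iosevich and Krause [6] obtain sharper bounds by entropic descent. These proofs give two-sided estimates, and they combine approximations at many scales into disjoint amplitude bands. We use the same $\ell_1$ normalization and the same random approximation, due to Maurey, as [5]. Since we need only a lower bound up to a constant, we can treat each threshold on its own.

The argument at one threshold is the margin argument of Schapire, Freund, Bartlett and Lee [7]. Integrating level counts to bound a quadratic form from below appears in Koltchinskii and Mendelson [8]. Lemma 1 combines these two ideas.

Program (3) is the square-root LASSO [9], whose robustness to unknown noise is shown in [10]. Our treatment of (2) is a quotient argument of the kind used by Brugiapaglia and Adcock [11], who meet a similar logarithmic loss. Ma, Stöger and Zhu [12] make an independence assumption analogous to (i) for Gaussian sketches. The Gaussian representation of the mixer, and the matrices $Z_0$ and $\Xi$ in Section VIII-D, are taken from the proof in [1].

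## VII. Conclusion

The sampling theorem for S&C signals needs only lower bounds on the two demodulators, and these have short direct proofs. The same bounds show when the algorithm of [1] is stable, and how to make it stable under all bounded noise.

## VIII. Proof of Theorem 1

We quote three standard inequalities.

* **Hoeffding** [13], applied to real and imaginary parts. If $X_j$ are independent complex variables with $|X_j|\le a_j$, then
$$\mathbb P\Big(\Big|\sum_j (X_j-\mathbb EX_j)\Big|>t\Big)\le4\exp\Big(-\frac{t^2}{4\sum_j a_j^2}\Big).$$
* **Matrix Chernoff** [14, Thm. 1.1]. Let $X_n$ be independent positive semidefinite $R\times R$ matrices with $\|X_n\|\le B$ and $\sum\mathbb EX_n\succeq\mu I$. Then $\sum X_n\succeq\frac\mu2I$, except with probability at most $Re^{-\mu/(8B)}$.
* **Gaussian matrices** [15, Cor. 5.35]. If $r\le n/16$, the singular values of an $n\times r$ standard Gaussian matrix lie in $[\frac12\sqrt n,\frac32\sqrt n]$, except with probability at most $2e^{-n/32}$.

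### A. The demodulators

Let $Q$ be $Q_1$ or $Q_2$. Its rows $q_n$ act by $q_nx=\sum_{\ell\in\mathcal B_n}b_\ell(Fx)_\ell$, where the blocks $\mathcal B_n$ partition the time indices. The rows are therefore independent. Expanding the moments gives
$$\sum_n\mathbb E|q_nx|^2=\|x\|_2^2,\qquad \mathbb E|q_nx|^4\le3\big(\mathbb E|q_nx|^2\big)^2 .$$
Suppose that we erase each row, setting it to zero, on an event that is determined by that row and has probability at most $1/12$. By Cauchy–Schwarz, this removes at most a fraction $\sqrt{3/12}=\frac12$ of $\mathbb E|q_nx|^2$. The resulting matrix $\Phi$ has independent rows, and
$$\|\Phi x\|_2\le\|Qx\|_2,\qquad \mathbb E\|\Phi x\|_2^2\ge\tfrac12\|x\|_2^2 . \tag{6}$$

**Lemma 1.** *With probability at least $1-2W^{-\log W}$,*
$$\|x\|_2\le8\|Q_2x\|_2+\kappa\|x\|_1\qquad\text{for all }x\in\mathbb C^W .$$

*Proof:* Put $\lambda=\log W$ and $K^2=20\lambda/\Delta$. Erase each row of $Q_2$ that has an entry of modulus above $K$. By Hoeffding, a row is erased with probability at most $W\cdot4W^{-5}<1/12$, so (6) applies. Define
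$$N(x,t)=\#\{n:|(\Phi x)_n|>t\},\qquad \bar N(x,t)=\mathbb EN(x,t),\qquad t_m=K\sqrt{8\lambda/m}.$$

*Step 1: a union bound.* Call the $4W$ vectors $\pm e_\omega,\pm\iota e_\omega$ atoms, where $e_\omega$ are the standard basis vectors and $\iota^2=-1$. There are at most $(4W)^m\le W^{3m}$ averages of $m$ atoms.

For fixed arguments, $N$ is a sum of independent indicators, so $\mathbb Ee^{-N}\le e^{-(1-1/e)\bar N}\le e^{-\bar N/2}$. By Markov's inequality,
$$\bar N(z,2t_m)\le2N(z,2t_m)+8m\lambda \tag{7}$$
fails for a given $z$ with probability at most $W^{-4m}$. Hence (7) holds for all integers $m\ge\lambda$ and all averages $z$ of $m$ atoms, except with probability at most $\sum_{m\ge\lambda}W^{-m}\le2W^{-\lambda}$. Assume from now on that it does.

*Step 2: averaging.* By homogeneity, take $\|x\|_1=\frac12$. Then $x$ is a convex combination of atoms. Let $z$ be the average of $m$ independent random atoms with mean $x$.

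Every realization of $\Phi$ has entries bounded by $K$. Hoeffding therefore gives $\mathbb P_z\big(|(\Phi z-\Phi x)_n|>t_m\big)\le4W^{-2}$ for each of the at most $W$ rows. So, for every realization,
$$N(x,3t_m)-2\le\mathbb E_zN(z,2t_m)\le N(x,t_m)+2 .$$
The law of $z$ does not involve $\Phi$, so the left inequality also holds for $\bar N$. Averaging (7) over $z$ gives
$$\bar N(x,3t_m)\le2N(x,t_m)+8m\lambda+6\le 2N(x,t_m)+14m\lambda .$$
Given $0<t\le K$, choose $m=\lfloor8K^2\lambda/t^2\rfloor\ge\max(\lambda,8)$. Then $t\le t_m\le\frac43t$, and so
$$\bar N(x,4t)\le2N(x,t)+112K^2\lambda^2/t^2 . \tag{8}$$

*Step 3: integration.* We have $\int_0^\infty2tN(x,t)\,dt=\|\Phi x\|_2^2$, and $N(x,t)=0$ for $t\ge K$. Use $\bar N\le W$ for $t<K/\sqrt W$, and (8) for larger $t$. With (6), this gives
$$\frac{\|x\|_2^2}{32}\le\frac{\mathbb E\|\Phi x\|_2^2}{16}=\int_0^K2t\,\bar N(x,4t)\,dt\le K^2+2\|Q_2x\|_2^2+112K^2\lambda^3 .$$
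Thus $\|x\|_2^2\le64\|Q_2x\|_2^2+270^2\lambda^4/\Delta$. The last term equals $\kappa^2\|x\|_1^2$. ∎

**Lemma 2.** *With probability at least $1-W^{-\beta}$, we have $\sigma_{\min}(Q_1V_R)\ge\frac12$.*

*Proof:* Each row of $Q_1$ satisfies $\mathbb E\|q_nV_R\|_2^2\le\rho:=\mu_0^2R/\Omega$. Erase the rows with $\|q_nV_R\|_2^2>12\rho$. By Markov's inequality, (6) applies.

Now $(\Phi V_R)^*\Phi V_R$ is a sum of independent positive semidefinite matrices of norm at most $12\rho$, and its mean is at least $\frac12I$. By matrix Chernoff, it is at least $\frac14I$, except with probability $Re^{-1/(192\rho)}\le W^{-\beta}$. The first inequality in (6) finishes the proof. ∎

### B. The mixer

**Lemma 3.** *Each of the following fails with probability at most $4e^{-M_2/32}$.*

*(a) For a fixed subspace of $\mathbb C^M$ of dimension at most $R$, every $u$ in it obeys*
$$\tfrac13\sqrt{M_2/M}\,\|u\|_2\le\|A_2u\|_2\le3\sqrt{M_2/M}\,\|u\|_2 .$$

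*(b) For a fixed $u\in\mathbb C^M$, at least half of the entries of $A_2u$ have modulus at least $\|u\|_2/(34\sqrt M)$.*

*Proof:* (a) The subspace lies in the complex range of a real matrix $U$ with $r\le2R\le M_2/16$ orthonormal columns. The matrix $A_2U$ is distributed as $G_2(G^*G)^{-1/2}$, where $G$ is $M\times r$ standard Gaussian and $G_2$ consists of its last $M_2$ rows. Apply the Gaussian bound to $G$ and $G_2$.

(b) Let $v$ be the longer of $\operatorname{Re}u$ and $\operatorname{Im}u$. Then $Av$ is distributed as $\|v\|_2\,g/\|g\|_2$ with $g$ standard Gaussian. We have $\|g\|_2\le\frac32\sqrt M$, except with probability $2e^{-M/32}$.

Each $|g_i|$ is below $\frac1{16}$ with probability at most $\frac1{16}$. The chance that this happens for at least half of the last $M_2$ indices is at most $2^{M_2}16^{-M_2/2}=2^{-M_2}$. At the remaining indices,
$$|(Au)_i|\ge|(Av)_i|\ge\frac{\|v\|_2}{24\sqrt M}\ge\frac{\|u\|_2}{34\sqrt M}.\qquad∎$$

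Apply both parts to each column $h_\omega$ of $H$. Apply part (a) to the range of $U_R$ and, under (i), to the range of $L_R$ after conditioning on $Y_c$. These events and those of Lemmas 1 and 2 hold together with probability $1-O(W^{-\beta})$. The rest of the proof is deterministic.

### C. The $\ell_1$ step

Write $z_i^*$, $\hat z_i^*$ and $\eta_i^*$ for the rows of $A_2H$, $Y_r$ and $E_2$. Let $\Gamma$ index the $2S$ longest columns of $H$, and let $\tau_i$ be the $\ell_1$ norm of $z_i$ outside $\Gamma$.

*The tails.* In each column $A_2h_\omega$, mark $k=\lceil M_2/2\rceil$ entries supplied by Lemma 3(b). Give each mark the weight $\|h_\omega\|_2/(34\sqrt M)$. Subtracting $(A_2H)_S$ deletes at most $SM_2\le2Sk$ entries, and the $2Sk$ heaviest marks are those in $\Gamma$. Hence
$$\|A_2H-(A_2H)_S\|_1\ge\frac{M_2}{68\sqrt M}\sum_{\omega\notin\Gamma}\|h_\omega\|_2 .$$
The triangle inequality and Lemma 3(a) now give
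$$\Big(\sum_i\tau_i^2\Big)^{1/2}\le\sum_{\omega\notin\Gamma}\|A_2h_\omega\|_2\le3\sqrt{\frac{M_2}M}\sum_{\omega\notin\Gamma}\|h_\omega\|_2\le204\sqrt S\,\mathcal E . \tag{9}$$

*One row.* Define the error, the residual and the excess norm by
$$d_i=\hat z_i-z_i,\qquad r_i=y_i-Q_2\hat z_i,\qquad g_i=\|\hat z_i\|_1-\|z_i\|_1 .$$
Then $Q_2d_i=\eta_i-r_i$. The triangle inequality, applied on $\Gamma$ and on its complement, gives
$$\|d_i\|_1\le2\|(d_i)_\Gamma\|_1+2\tau_i+g_i\le3\sqrt S\,\|d_i\|_2+2\tau_i+g_i . \tag{10}$$
The condition on $\Delta$ ensures that $\kappa\le1/(6\sqrt S)$. Inserting (10) into Lemma 1 and rearranging, we get
$$\|d_i\|_2\le16\big(\|\eta_i\|_2+\|r_i\|_2\big)+\tau_i/\sqrt S+2\kappa g_i . \tag{11}$$

*All rows.* Put $\varepsilon=\|Y_r-A_2H\|_F=(\sum_i\|d_i\|_2^2)^{1/2}$.

For program (3), optimality gives $\kappa g_i\le8(\|\eta_i\|_2-\|r_i\|_2)$. So $\|d_i\|_2\le32\|\eta_i\|_2+\tau_i/\sqrt S$, and (9) yields
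$$\varepsilon\lesssim\mathcal E\qquad\text{for the guarded algorithm.} \tag{12}$$

For program (2), replacing the single vector $\hat z_i$ by $z_i+Q_2^\dagger(\eta_i-r_i)$ leaves all residuals unchanged. Optimality and $\|Q_2^\dagger\|=\sqrt{\Delta/W}$ therefore give
$$g_i\le\|Q_2^\dagger(\eta_i-r_i)\|_1\le\sqrt\Delta\,\big(\|\eta_i\|_2+\|r_i\|_2\big).$$
Both $\sum\|\eta_i\|_2^2$ and $\sum\|r_i\|_2^2$ are at most $\delta_2^2$. So (9) and (11) yield
$$\varepsilon\lesssim\mathcal E+\delta_2\log^2W\qquad\text{for the original algorithm.} \tag{13}$$

### D. The least-squares step

Put $\alpha=3\sqrt{M/M_2}$ and $\Xi=Y_{c,R}-H_RQ_1^*$. Since $Y_{c,R}$ is a best rank-$R$ approximation of $Y_c$, (1) gives
$$\|\Xi\|_F\le2\|Y_c-H_RQ_1^*\|_F\le2\mathcal E .$$
By Lemma 2, the matrix $Z_0=((Q_1V_R)^\dagger)^*V_R^*$ satisfies $\|Z_0\|\le2$ and $H_RQ_1^*Z_0=H_R$. Thus
$$H_0:=Y_{c,R}Z_0=H_R+\Xi Z_0$$
is feasible for both least-squares programs, and $\|H_0-H\|_F\le5\mathcal E$. The output $X$ of either algorithm therefore obeys
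$$\|A_2(X-H_0)\|_F\le2\|Y_r-A_2H_0\|_F\le2\varepsilon+10\mathcal E . \tag{14}$$
By (12) and (13), it remains to show that $\|X-H_0\|_F\lesssim\alpha(\varepsilon+\mathcal E)$.

*Part (a) under* (i). The columns of $\hat H-H_0$ lie in the range of $L_R$, where $\|u\|_2\le\alpha\|A_2u\|_2$. Apply (14).

*Part (a) under* (ii). The matrix $U'=H_0V_R\Sigma_R^{-1}$ satisfies $\|U'-U_R\|\le4\mathcal E/\sigma_R(H)\le1/(2\alpha)$. Hence, for all $x$,
$$\|A_2U'x\|_2\ge\frac{\|x\|_2}{2\alpha}\ge\frac{\|U'x\|_2}{4\alpha}.$$
So $U'$ has rank $R$, and its columns span the range of $L_R$. On that range we have $\|u\|_2\le4\alpha\|A_2u\|_2$. Apply (14).

*Part (b).* Write $\tilde H=Y_{c,R}Z$ with $\|Z\|\le2$. Then
$$\tilde H-H_0=H_RQ_1^*(Z-Z_0)+\Xi(Z-Z_0).$$
The second term has Frobenius norm at most $8\mathcal E$. The first has its columns in the range of $U_R$, so by (14) its Frobenius norm is at most $\alpha(2\varepsilon+18\mathcal E)$. This proves Theorem 1. ∎

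## IX. Proof of Proposition 1

Let $W=3\Delta=9\Omega$ tend to infinity through odd values. Let $M=C'M_2$, where $C'$ is a large fixed integer. Both examples below satisfy (5) for large $W$. We keep the notation and the high-probability events of Section VIII.

### A. Noise in the kernel of $A_2$

Take $R=S=1$, $M_2=C'\lceil\log W\rceil$ and $H=ue_0^*$. Here $u$ is a real unit vector and $e_0$ is the zero frequency, so $\mu_0=1$. Let $\delta_2=0$, and let the only nonzero entry of $E_1$ be $\delta_1$, in position $(1,1)$.

Then $\mathcal E=\delta_1$, and (11) gives $Y_r=A_2H$. Moreover,
$$Y_c=up^*+\delta_1ae_1^*,\qquad p=Q_1e_0,\qquad a=A^*e_1,\qquad A_2a=0 .$$
The number $\sqrt W p_1$ is a sum of nine signs, so $1\le\sqrt W|p_1|\le9$.

As $\delta_1\to\infty$, the top right singular vector $w$ of $Y_c$ tends to $e_1$ up to sign, uniformly in $A$ and $D$. The vector $L_R$ is proportional to $Y_cw$, and hence to $u+\gamma a$ with $\gamma=\delta_1w_1/(p^*w)$.

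Since $A_2u\ne0$, least squares returns the exact fit $\hat H=(u+\gamma a)e_0^*$. Its error is $|\gamma|$, and $|\gamma|/\delta_1\to1/|p_1|$. For large $\delta_1$, the error therefore exceeds $\sqrt W\,\mathcal E/10$, which contradicts (4). ∎

### B. Noise in a single row

Take $R=\lceil W^{3/4}\rceil$, $S=2R$, $M_2=C'R$ and $\delta_1=0$. Let $H[m,\pm m]=\Lambda$ for $1\le m\le R$, with all other entries zero, so that $\mu_0^2\le2$. The amplitude $\Lambda$ is taken sufficiently large in terms of $W$.

*The noise.* Fix $k\ge2$. Choose greedily a $k$-element set $\mathcal J\subset\{1,\dots,k^3\}$ in which $j_1+j_2=j_3+j_4$ has only trivial solutions. With probability tending to one, some $k^3$ consecutive blocks of nine modulator signs have the following pattern: block $j$ is $(-,+,+,+,-,-,+,+,+)$ if $j\in\mathcal J$, and all plus otherwise.

Let $v$ repeat $(1,-\frac12,-\frac12)$ on this window and vanish elsewhere. Put $x=F^*v$ and $\eta=Q_2x$. Then $\eta$ equals $(-2,2,0)$ on the blocks in $\mathcal J$ and is zero elsewhere. Set $\delta_2=\|\eta\|_2=\sqrt{8k}$. We have
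$$\|x\|_1\lesssim\sqrt W\log k,\qquad\|Q_2^*\eta\|_4\lesssim W^{-1/4}\sqrt k . \tag{15}$$
The first estimate is the $\ell_1$ bound for a Dirichlet kernel of length $9k^3$. For the second, $FQ_2^*\eta$ is a sum of translates, by $9j$ with $j\in\mathcal J$, of one vector of $\ell_1$ norm 12. Also $\sum_\omega|\sum_{j\in\mathcal J}e^{2\pi\iota j\omega/\Omega}|^4\le2k^2W$ once $\Omega>2k^3$.

Let $\Pi$ be the orthogonal projector onto the range of $A_2U_R$. Its trace is $R$, so some index $i$ has $\Pi_{ii}\ge1/C'$. Put the noise $\eta^*$ in row $i$ of $E_2$, and zero in the other rows. Then $E_c=0$ and $\mathcal E=\sqrt3\,\delta_2$, so (i) and (ii) hold.

*Reduction to row $i$.* The ranges of $L_R$ and $U_R$ agree, so $A_2(\hat H-H)=\Pi(Y_r-A_2H)$. For $j\ne i$, replacing $\hat z_j$ by $z_j$ preserves feasibility in (2). Hence $g_j\le0$, and (11) gives $\|d_j\|_2\le16\|r_j\|_2$. Therefore
$$\|\hat H-H\|_F\ge\|d_i\|_2/\sqrt{C'}-16\delta_2 . \tag{16}$$

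*Row $i$ is overfitted.* The optimality conditions for (2) provide one $\nu\ge0$ such that $\nu Q_2^*r_j$ is a subgradient of $\|\cdot\|_1$ at $\hat z_j$, for every $j$. Almost surely $A_2H$ has $M_2S$ nonzero entries. The bound (13) does not depend on $\Lambda$, so for large $\Lambda$ these entries are also nonzero in $Y_r$, with probability tending to one.

The subgradients have modulus one at those entries and at most one elsewhere. Since $Q_2Q_2^*=3I$, we get $M_2S\le3\nu^2\delta_2^2$ and $3\nu^2\|r_i\|_2^2\le W$. Thus
$$\|r_i\|_2^2\le\frac{W\delta_2^2}{M_2S}\to0 .$$

Comparing $\hat z_i$ with $z_i+x-Q_2^\dagger r_i$, which has the same residual, gives $g_i\le\|x\|_1+\sqrt\Delta\|r_i\|_2$. By (10), (13) and (15), it follows that $\|d_i\|_1\lesssim\sqrt W\log k$ for large $W$. Hölder's inequality now gives
$$4k\le|\langle\eta,\eta-r_i\rangle|=|\langle Q_2^*\eta,d_i\rangle|\le\|Q_2^*\eta\|_4\,\|d_i\|_1^{1/2}\|d_i\|_2^{1/2}\lesssim\big(k\log k\,\|d_i\|_2\big)^{1/2}.$$
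So $\|d_i\|_2\gtrsim k/\log k$, while $\mathcal E=\sqrt{24k}$. For a sufficiently large fixed $k$, (16) contradicts (4). ∎
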